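# Tolerance analysis in network linear programming: hardness and an approximation scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximal tolerance of an optimal solution of a linear program says how far all objective coefficients may move, simultaneously and independently, before optimality is lost. Hladík proved that it is NP-hard to compute. We show that this remains true for transportation problems with supplies and demands in $\{1,2\}$, costs in $\{0,\dots,5\}$ and unit tolerance rates. These instances have no fully polynomial approximation scheme unless P = NP. Our main result is the complementary upper bound: a polynomial-time approximation scheme for every minimum cost flow problem, every optimal solution and all non-negative rates. It rests on an approximation scheme for the minimum ratio cycle in mixed graphs with non-negative costs and weights. Hladík's optimal individual tolerances are much harder. For networks with $m$ nodes, unit rates and a unique optimal solution, they can be approximated within the factor $m$, while the factor $m^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$.

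**Keywords:** *Linear programming, tolerance analysis, transportation problem, mixed graph, approximation scheme.*

**Notation**

| | |
|---|---|
| $\lvert z\rvert$ | componentwise absolute value of a vector $z$ |
| $\lVert z\rVert_1$ | sum of the components of $\lvert z\rvert$ |
| $\sigma(x)$ | support of $x\ge 0$, i.e., $\{i \mid x_i>0\}$ |
| $m$, $n$ | numbers of nodes and edges of a graph |
| $\lvert C\rvert$, $c(C)$ | number of edges of a cycle $C$, and the sum of $c_e$ over them |

## 1 Introduction

Wendell's tolerance approach [17] describes the robustness of an optimal solution by a single number $\delta^*$. Every cost coefficient may deviate by up to $\delta^*$ times its prescribed rate, and the solution stays optimal. The approach has been applied to network problems [16] and to transportation problems [3]. For a degenerate solution, preserving one optimal basis is more restrictive than preserving the solution itself. Hladík [10, Theorem 3] proved that the maximal tolerance in the latter sense is NP-hard to compute. His reduction uses general rational constraint matrices, and it leaves aside both structured problems and approximation.

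We determine the complexity for network problems. All our results concern the objective coefficients.

- Deciding whether $\delta^*\le1$ is NP-complete already for transportation problems with supplies and demands in $\{1,2\}$, costs in $\{0,\dots,5\}$ and unit rates. There is no fully polynomial approximation scheme unless P = NP (Theorem 4).
- For every fixed $\varepsilon>0$, the maximal tolerance of a minimum cost flow problem can be approximated within $1+\varepsilon$ in polynomial time. This holds for all non-negative rates and any degree of degeneracy (Theorem 3).
- For network problems with unit rates and a unique optimal solution, the optimal individual tolerances of [10] can be approximated within the factor $m$. The factor $m^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$ (Theorem 5).

Unless P = NP, the approximation scheme does not extend to all totally unimodular matrices with arbitrary rates (Proposition 1). Its running time has a large exponent, so it classifies the problem but is not a practical method.

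For polynomially solvable binary problems, such as the assignment problem, Chakravarti & Wagelmans [5] compute the tolerance in polynomial time. For general networks, the tolerance is the value of a minimum ratio cycle in a *mixed* graph, which has both directed and undirected edges. Minimum mean cycles are easy to find in directed graphs [11] and in undirected or bidirected graphs [4]. In mixed graphs, however, Arkin & Papadimitriou [1] proved that detecting a negative cycle is NP-complete. Theorem 4 exploits the same difficulty, and its contribution lies in the restrictions on the data. Király [14] gave an exact algorithm for negative cycle detection that is exponential in the number of trees formed by the negative undirected edges. We know of no earlier approximation scheme for minimum mean or ratio cycles in mixed graphs. For general polytopes, the related randomized method of Khot & Naor [12] for the $\ell_1$ diameter has ratio $O(\sqrt{n/\log n})$ in dimension $n$.

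Section 2 develops the approximation scheme for mixed graphs. It borrows two known ideas: dynamic programming over a hierarchical partition that a good solution crosses rarely, as in Arora [2], and the covering argument behind the Hardy–Littlewood maximal inequality. Section 3 applies the scheme to tolerances and proves the hardness results.

## 2 General approach via cycles in mixed graphs

A *mixed graph* is a loopless directed multigraph $G=(V,E)$ in which every edge is marked *one-way* or *two-way*. Each edge keeps its tail and head, but a walk may traverse a two-way edge backwards. A *trail* is a walk without repeated edges. A *cycle* is a non-empty closed trail without repeated nodes, apart from its coinciding ends. By $d(u,v)$ we denote the least number of edges of a walk from $u$ to $v$, possibly $\infty$.

Let $A$ be the node–edge incidence matrix. A *flow* is a vector $z\in\mathbb R^E$ that is non-negative on the one-way edges. It is a *circulation* if $Az=0$. A walk $Q$ defines the flow $z(Q)$, which counts forward traversals minus backward traversals. By the standard flow decomposition, any circulation can be written, in polynomial time, as

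$$z=\sum_i\lambda_i z(C_i),\qquad |z|=\sum_i\lambda_i|z(C_i)|, \tag{1}$$

where the $C_i$ are cycles and $\lambda_i>0$.

We first treat an unweighted problem. Suppose that every edge is red or blue and that $G$ has a cycle. Let $\rho^*$ be the largest fraction of red edges on a cycle, and put

$$g(z):=\sum_{e\text{ red}}|z_e|-\rho^*\|z\|_1 .$$

By (1) and $0\le\rho^*\le1$,

$$g(z)\le0\ \text{ for every circulation } z,\qquad |g(z)-g(z')|\le\|z-z'\|_1\ \text{ for all } z,z'. \tag{2}$$

Fix an integer $K\ge4$, which controls the accuracy, and put

$$N:=m+n,\qquad \Lambda:=80K^2,\qquad \Gamma:=(\Lambda+1)K,\qquad \beta:=2\Gamma^2\Lambda+2 .$$

The obstacle to dynamic programming is that two partial solutions may use a two-way edge in opposite directions and cancel. We will confine partial solutions to disjoint node sets taken from a family of polynomial size.

### 2.1 Trails without pinches

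Consider a trail with nodes $p_0,\dots,p_L$. A *pinch* consists of an integer $r\ge1$ and indices $0\le a<b\le a'<b'\le L$ such that

$$b-a\le r,\quad b'-a'\le r,\quad a'-b\ge Kr,\quad d(p_a,p_{b'})\le3r,\quad d(p_{a'},p_b)\le3r .$$

**Lemma 1.** *There is a trail $Q$ with nodes $p_0,\dots,p_L$, $L\ge1$, which has no pinch and satisfies*

$$g(z(Q))\ge-5L/K,\qquad d(p_L,p_0)\le3L/K .$$

*Proof.* Let $C$ be a cycle with red fraction $\rho^*$, written as a trail $p_0,\dots,p_M$ with $p_M=p_0$. If it has no pinch, take $Q:=C$.

Otherwise choose a pinch with the least $a'-b$, and let $Q$ be the part of $C$ from $p_b$ to $p_{a'}$. Its length is $L=a'-b\ge Kr$. A pinch of $Q$ would be a pinch of $C$ with a smaller gap, so $Q$ has none. Moreover, $d(p_{a'},p_b)\le3r\le3L/K$.

Let $z'$ be the flow formed by the parts of $C$ from $p_0$ to $p_a$ and from $p_{b'}$ to $p_M$. Adding a shortest walk from $p_a$ to $p_{b'}$ turns $z'$ into a circulation, so $g(z')\le3r$ by (2). At most $2r$ edges of $C$ belong neither to $Q$ nor to $z'$. Hence

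$$0=g(z(C))\le g(z(Q))+g(z')+2r\le g(z(Q))+5L/K.\qquad\square$$

We fix this trail $Q$ until the end of Section 2.3. It is used only in the analysis.

### 2.2 Separators

The *region* of an interval $J=[a,b]$ with integer ends $0\le a<b\le L$ is

$$R(J):=\{x\in V\mid d(p_a,x)+d(x,p_b)\le b-a\}.$$

It contains $p_a,\dots,p_b$. By the triangle inequality, $J'\subseteq J$ implies $R(J')\subseteq R(J)$. A set $H\subseteq V$ *cuts* $J$ if $R(J)$ meets both $H$ and its complement.

The *blocks of level* $j\ge0$ are the intervals $[i\Gamma^j,\min\{(i+1)\Gamma^j,L\}]$ for integers $0\le i<L/\Gamma^j$. A block is *full* if its length is $\Gamma^j$. Only the last block of a level can fail to be full. The blocks of level $0$ correspond to the edges of $Q$. A *window of level* $j$ is a union of $K$ consecutive full blocks of level $j$.

**Lemma 2.** *Let a window of level $j$ and a node $u$ be given, and put $r:=\Gamma^j$. There is an integer $\theta\in[r,2r)$ such that, for every $i\le j$, the ball $\{x\mid d(u,x)\le\theta\}$ cuts at most $40K$ blocks of level $i$ inside the window. The same holds, possibly with another $\theta$, for the ball $\{x\mid d(x,u)\le\theta\}$.*

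*Proof.* Put $\varphi(x):=\min\{d(u,x),2r\}$ and $f(t):=\varphi(p_t)$. We have $\varphi(y)\le\varphi(x)+d(x,y)$, and hence $f(t+1)\le f(t)+1$. For each of the $Kr$ steps $[t,t+1]$ of the window define

$$I_t:=\{f(t+1)-1,\dots,f(t)\},$$

which contains $f(t)$. For $X\subseteq\mathbb Z$ put $\mu(X):=\sum_t|I_t\cap X|$. The total mass telescopes:

$$\mu(\mathbb Z)=\sum_t\big(f(t)-f(t+1)+2\big)\le2r+2Kr\le4Kr .$$

Call a finite interval $X$ of integers *heavy* if $\mu(X)>8K|X|$. There are finitely many heavy intervals, and a minimal subfamily with the same union covers each integer at most twice. Their union therefore has fewer than $2\cdot4Kr/(8K)=r$ elements. Choose $\theta\in\{r,\dots,2r-1\}$ outside it.

Fix $i\le j$, and put $s:=\Gamma^i$ and $X:=\{\theta-2s,\dots,\theta+2s\}$. Suppose that the ball cuts a block $[a,b]$ of level $i$ in the window. Its region contains nodes $x,y$ with $\varphi(x)\le\theta<\varphi(y)$, so

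$$f(b)\le\theta+s,\qquad f(a)>\theta-s .$$

We claim that the steps of $[a,b]$ contribute at least $s$ to $\mu(X)$. There are three cases.

- If $f(t)\in X$ for all $a\le t<b$, then each of the $s$ steps contributes.
- If $f(t)>\theta+2s$ for some such $t$, then $f$ descends past all $s$ integers of $(\theta+s,\theta+2s]$ between $t$ and $b$. Each of them lies in some $I_{t'}$ with $t\le t'<b$.
- If $f(t)<\theta-2s$ for some such $t$, the same applies to the integers of $[\theta-2s,\theta-s)$ between $a$ and $t$.

As $X$ contains $\theta$, it is not heavy. So at most $8K(4s+1)/s\le40K$ blocks are cut. For the second ball, reverse all edges and the trail. $\square$

Call a node set *elementary* if it has the form $R\cap S$ or $R\setminus S$, where

$$R=\{x\mid d(u,x)+d(x,v)\le s\}$$

and $S$ is a union of at most $K$ sets $\{x\mid d(u',x)\le\theta,\ d(x,v')\le\theta'\}$. Here $u,v,u',v'$ range over $V$ and $s,\theta,\theta'$ over $\{0,\dots,2N\}$. The empty set and all regions are elementary. The definition does not refer to $Q$, and all elementary sets can be listed in time $N^{O(K)}$.

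**Lemma 3.** *For every window of level $j$ there is a set $H\subseteq V$, called its separator, with the following properties.*

1. *$R(J)\subseteq H$ for all blocks $J$ of level $j$ before the window, and $R(J)\cap H=\emptyset$ for all those after it.*
2. *For every $i\le j$, the set $H$ cuts at most $\Lambda$ blocks of level $i$, all inside the window.*
3. *If $H$ cuts a block $J$ of level at most $j$, then $R(J)\cap H$ and $R(J)\setminus H$ are elementary.*

*Proof.* Put $r:=\Gamma^j$. Let $J_k=[a_k,b_k]$, $k=1,2,\dots$, be the blocks of level $j$, and let the window consist of $J_{l+1},\dots,J_{l+K}$. For $k\le l$ define

$$B_k:=\{x\mid d(p_{a_k},x)\le\theta_k,\ d(x,p_{b_k})\le\theta'_k\},$$

with the radii given by Lemma 2 for our window. Put $H:=B_1\cup\dots\cup B_l$, which is empty if $l=0$.

Since the radii are at least $r$, we have $R(J_k)\subseteq B_k$. Next,

$$B_k\cap R(J_{k'})=\emptyset\quad\text{whenever } k'>k+K. \tag{3}$$

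Indeed, a common node would give $d(p_{a_k},p_{b_{k'}})\le3r$ and $d(p_{a_{k'}},p_{b_k})\le3r$. As $a_{k'}-b_k\ge Kr$, this would be a pinch. Property 1 follows.

Consequently, a block $J$ of level at most $j$ that is cut by $H$ lies in the window. By (3), on $R(J)$ the set $H$ agrees with the union of those $B_k$ for which $l-K<k\le l$. This gives property 3. It also shows that $J$ is cut by one of the at most $2K$ balls defining these sets. By Lemma 2, each level has at most $2K\cdot40K=\Lambda$ such blocks. $\square$

Let $h\ge0$ be the least integer with $\Gamma^h\ge L$. The level of a separator is the level of its window.

**Lemma 4.** *For $j=h-1,\dots,0$, one window of level $j$ and its separator can be selected in each full block of level $j+1$ so that the following holds. For every $j\le h$, each block of level $j$ is cut by at most one selected separator of level at least $j$.*

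*Proof.* We use downward induction. There is nothing to prove for $j=h$.

Let $J$ be a block of level $j+1$. A set that cuts a sub-block of $J$ also cuts $J$. Hence at most one separator of level at least $j+1$ cuts sub-blocks of $J$, and it cuts at most $\Lambda$ blocks of level $j$. If $J$ is full, its $\Gamma$ sub-blocks form $\Lambda+1$ non-overlapping windows. We select one in which no block of level $j$ is cut by a separator of higher level. Each new separator cuts blocks of level $j$ only in its own window, so the assertion holds for $j$. $\square$

### 2.3 The algorithm

A *container* is a union of at most $2\Gamma^2$ elementary sets. For $U\subseteq V$, let $z_U$ be the flow that agrees with $z(Q)$ on the edges with tail in $U$ and is zero elsewhere.

Let $T_j$ be the union of the regions of the blocks of level $j$. Then $T_0\subseteq\dots\subseteq T_h$, and $T_0$ contains all nodes of $Q$. We divide $T_j$ into *cells of level* $j$: two nodes are in the same cell if they belong to the same selected separators of level at least $j$. The only cell of level $h$ is $T_h=R([0,L])$. For $j<h$, each cell of level $j$ is contained in one cell of level $j+1$, and we call it a *child* of that cell.

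**Lemma 5.** *Let $U$ be $T_h$ or a union of some children of one cell. Then $U$ is a container and $\|Az_U\|_1\le\beta$. If $U$ is a cell of level $0$, then $z_U$ has at most $2\Gamma$ non-zero components.*

*Proof.* First, a cell of level $j$ meets the regions of at most $2\Gamma$ blocks of level $j$. Otherwise a full block of level $j+1$ would lie between two of these blocks. The separator selected in it would contain one of the two regions and miss the other, which is impossible. For $j=0$ this proves the last assertion.

The set $T_h$ is a region and $z_{T_h}=z(Q)$, so this case is clear. Let $U$ be a union of children of a cell of level $j+1$. By the first paragraph, applied to the parent cell, $U$ meets the regions of at most $2\Gamma^2$ blocks $J$ of level $j$.

By Lemma 4, each such $R(J)$ either lies in one cell of level $j$, or is split between two cells by a single separator $H$. By Lemma 3, $U\cap R(J)$ is elementary, so $U$ is a container. Moreover, an edge of $Q$ in $J$ that joins different cells corresponds to a block of level $0$ cut by $H$. There are at most $\Lambda$ of these. Thus at most $2\Gamma^2\Lambda$ edges of $Q$ have exactly one end in $U$.

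Compare $Az_U$ with the vector that equals $Az(Q)$ on $U$ and is zero elsewhere. The latter has norm at most $2$. Their difference receives one term $\pm1$ from each edge of $Q$ with exactly one end in $U$, namely at its head. Hence $\|Az_U\|_1\le\beta$. $\square$

The *signature* of a flow $z\in\{0,\pm1\}^E$ is the triple

$$\Big(Az,\ \sum_{e\text{ red}}|z_e|,\ \|z\|_1\Big).$$

Algorithm 1 keeps a list of flows for every container. To *offer* $z$ to $U$ means to add it to the list of $U$, provided that $\|Az\|_1\le\beta$ and the list has no flow with the same signature.

**Algorithm 1** (Cycle with a large red fraction)

1. For every container $U$, offer to $U$ each flow $z\in\{0,\pm1\}^E$ that has at most $2\Gamma$ non-zero components, all on edges with tail in $U$.
2. For all containers $U_1,U_2,U$ with $U_1\cap U_2=\emptyset$ and $U_1\cup U_2\subseteq U$, and all flows $z^1$ listed for $U_1$ and $z^2$ listed for $U_2$, offer $z^1+z^2$ to $U$. Repeat this step until no list changes.
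3. For every listed flow $z$ and all $u,v\in V$ with $d(u,v)<\infty$, add to $z$ the flow of a shortest walk from $u$ to $v$. Whenever the result is a non-zero circulation, decompose it as in (1).
4. Among the cycles obtained, return one with the largest red fraction.

**Theorem 1.** *Let a mixed graph with red and blue edges contain a cycle, and let $K\ge4$ be an integer. Algorithm 1 runs in time $N^{O(K^8)}$ and returns a cycle whose red fraction is at least $\rho^*-8/(K-3)$.*

*Proof.* There are $N^{O(K\Gamma^2)}$ containers and $N^{O(\beta)}$ admissible signatures. Since $\Gamma=O(K^3)$ and $\beta=O(K^8)$, the lists have total size $N^{O(K^8)}$. Every round of step 2 but the last adds a flow, and the time bound follows.

A flow listed for $U$ uses only edges with tail in $U$. So the two flows in step 2 have disjoint supports, their sum lies in $\{0,\pm1\}^E$, and their signatures add.

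We show by induction on the level that the final list of every cell $U$ contains a flow with the signature of $z_U$. For level $0$, and whenever $z_U=0$, this follows from step 1 and Lemma 5. Otherwise let $U_1,\dots,U_k$ be the children of $U$. By Lemma 5, step 2 successively produces a flow with the signature of $z_{U_1\cup\dots\cup U_i}$ in the list of $U_1\cup\dots\cup U_i$, for $i=2,\dots,k$. Every node of $Q$ in $U$ lies in a child, so $z_U=z_{U_1\cup\dots\cup U_k}$. Step 2, applied with the empty container and the zero flow, passes this signature on to $U$.

Thus the list of $T_h$ contains a flow $z$ with the signature of $z(Q)$. In particular, $g(z)=g(z(Q))$ and $\|z\|_1=L$. Adding a shortest walk from $p_L$ to $p_0$ gives a circulation $z'$. By Lemma 1 and (2),

$$\|z'\|_1\ge\frac{K-3}{K}L>0,\qquad g(z')\ge-\frac{8L}{K}\ge-\frac{8}{K-3}\|z'\|_1 .$$

By (1), one of the cycles in the decomposition of $z'$ has the required red fraction. $\square$

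### 2.4 Minimum ratio cycles

**Theorem 2.** *Let a mixed graph have rational edge costs $c\ge0$ and weights $w\ge0$, and put*

$$\lambda^*:=\min\{c(C)/w(C)\mid C\text{ is a cycle},\ w(C)>0\}.$$

*For $0<\varepsilon\le1$, we can find a cycle of ratio at most $(1+\varepsilon)\lambda^*$, or report that no cycle has positive weight. The algorithm is deterministic, and its running time is $(N/\varepsilon)^{O(\varepsilon^{-8})}$ times a polynomial in the input size.*

*Proof.* To see whether an edge lies on a cycle, we delete it and test reachability between its ends. We apply this test to the edges of positive weight, both in $G$ and in its subgraph of zero-cost edges. This settles the cases where no cycle has positive weight or $\lambda^*=0$.

In the remaining case let $C$ be an optimal cycle, so that $c(C),w(C)>0$. We try all positive numbers $\alpha=2^ic_e$ and $\omega=2^{i'}w_{e'}$, where $e,e'\in E$ and $0\le i,i'\le\lceil\log_2n\rceil$, and keep the best cycle found. One of the pairs satisfies

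$$c(C)\le\alpha\le2c(C),\qquad w(C)\le\omega\le2w(C),$$

and we analyse this pair.

Put $K:=\lceil200/\varepsilon\rceil$ and $M:=Kn$. Delete the edges with $c_e>\alpha$ or $w_e>\omega$; the cycle $C$ survives. Replace every other edge $e$ by a path of $\lfloor Mc_e/\alpha\rfloor+1$ blue and $\lfloor Mw_e/\omega\rfloor$ red edges, all of the same type and direction as $e$. Cycles correspond under this subdivision. Every cycle $C'$ with a red edge satisfies

$$\frac{c(C')}{w(C')}\le\frac\alpha\omega\cdot\frac{\operatorname{blue}(C')}{\operatorname{red}(C')} . \tag{4}$$

For $C$, the rounding changes each count by at most $n=M/K$. Therefore

$$\operatorname{blue}(C)\le\Big(1+\frac2K\Big)\frac{Mc(C)}\alpha,\qquad \operatorname{red}(C)\ge\Big(1-\frac2K\Big)\frac{Mw(C)}\omega . \tag{5}$$

We also have $M/2\le\operatorname{blue}(C)\le3M/2$ and $M/4\le\operatorname{red}(C)\le M$. So the red fraction $\rho$ of $C$ lies in $[1/7,2/3]$.

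Theorem 1 gives a cycle $C'$ with red fraction at least $\rho-\eta$, where $\eta:=8/(K-3)$. Hence

$$\frac{\operatorname{blue}(C')}{\operatorname{red}(C')}\le\frac{1-\rho+\eta}{\rho-\eta}\le\frac{1+3\eta}{1-7\eta}\cdot\frac{\operatorname{blue}(C)}{\operatorname{red}(C)} .$$

Together with (4) and (5), this yields

$$\frac{c(C')}{w(C')}\le\frac{K+21}{K-59}\cdot\frac{K+2}{K-2}\,\lambda^*\le(1+\varepsilon)\lambda^* .$$

The subdivided graph has size $O(KN^2)$, which gives the time bound. $\square$

## 3 Linear programming applications

Let $x^*$ be an optimal solution of the program

$$\min\ c^Tx\ \text{ subject to }\ Ax=b,\ x\ge0, \tag{6}$$

and let $c^\Delta\ge0$ be a vector of tolerance rates. All data, including $x^*$, are rational. We speak of *unit rates* if all components of $c^\Delta$ are $1$. The *maximal tolerance* $\delta^*$ is the supremum of those $\delta\ge0$ for which $x^*$ is optimal for every cost vector $\gamma$ with $|\gamma-c|\le\delta c^\Delta$.

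The point $x^*$ is optimal for $\gamma$ if and only if $\gamma^Tz\ge0$ on the cone

$$\mathcal C:=\{z\mid Az=0,\ z_i\ge0\text{ for } i\notin\sigma(x^*)\}.$$

The least value of $\gamma^Tz$ over the allowed $\gamma$ is $c^Tz-\delta(c^\Delta)^T|z|$. Therefore

$$\delta^*=\inf\Big\{\frac{c^Tz}{(c^\Delta)^T|z|}\ \Big|\ z\in\mathcal C,\ (c^\Delta)^T|z|>0\Big\}. \tag{7}$$

### 3.1 Wendell's tolerance in network problems

We call (6) a *network problem* if $A$ is the incidence matrix of a loopless directed graph. A balanced transportation problem is the case with an edge from every supplier to every consumer.

Declare the edges in $\sigma(x^*)$ two-way and the others one-way. Then $\mathcal C$ is the cone of circulations of this mixed graph. Let $y$ be a dual optimal solution and $\bar c:=c-A^Ty$. We have $\bar c\ge0$, and $\bar c$ vanishes on $\sigma(x^*)$ by complementary slackness. So $c^Tz=\bar c^T|z|$ on $\mathcal C$, and (1) turns (7) into

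$$\delta^*=\min\{\bar c(C)/c^\Delta(C)\mid C\text{ is a cycle},\ c^\Delta(C)>0\}, \tag{8}$$

where $\min\emptyset=\infty$.

**Theorem 3.** *Given a network problem, an optimal solution $x^*$, rates $c^\Delta\ge0$ and $0<\varepsilon\le1$, we can detect that $\delta^*=\infty$ or compute $\delta$ with*

$$\delta\le\delta^*\le(1+\varepsilon)\delta .$$

*The running time is $((m+n)/\varepsilon)^{O(\varepsilon^{-8})}$ times a polynomial in the input size.*

*Proof.* Compute $\bar c$, apply Theorem 2 to (8), and divide the ratio of the resulting cycle by $1+\varepsilon$. $\square$

The computed $\delta$ is thus an admissible tolerance, and the cycle certifies that it is nearly maximal.

**Example 1.** Take two suppliers and two consumers with unit supplies and demands, unit rates, and costs $c_{11}=c_{22}=0$, $c_{12}=c_{21}=1$. The optimal solution uses the two diagonal edges. The only cycle has four edges and cost $2$, so $\delta^*=1/2$. Replacing each two-way edge by two opposite arcs would create cycles of cost zero. This is why algorithms for directed graphs do not solve (8).

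**Remark 1.** Theorem 3 also covers capacities $0\le x\le u$ with $u>0$. An edge strictly between its bounds is two-way. An edge at its upper bound is reversed, made one-way, and given the absolute value of its reduced cost. Formula (8) holds as before.

### 3.2 Complexity

Our two hardness results for networks share one construction. It encodes satisfiability by a path with forbidden pairs, in the manner of [8]. Each pair is enforced by two-way edges, which a cycle cannot use twice (compare [1]).

Let $F$ be a formula in conjunctive normal form with $q\ge2$ non-empty clauses. We assume that the first clause consists of a single variable appearing nowhere else. Satisfiability remains NP-complete under this assumption. An *occurrence* is a literal together with a clause containing it. Let $\ell\ge1$ be an integer.

A *gadget* is a path $v_0,v_1,\dots,v_{2\ell+1}$ whose odd nodes are suppliers and whose even nodes are consumers. Its *long passage* runs along the path from $v_0$ to $v_{2\ell+1}$. Its *short passage* runs from $v_{2\ell}$ back to $v_1$. These four end nodes are its *ports*, and we put

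$$\pi(v_0)=\pi(v_{2\ell+1}):=\ell+1,\qquad \pi(v_1)=\pi(v_{2\ell}):=\ell .$$

We use the following pairwise disjoint gadgets.

- For every pair of a positive and a negative occurrence of the same variable there is one gadget. The positive occurrence owns its long passage, and the negative one owns its short passage.
- Every occurrence has two private gadgets and owns their long passages.

Arrange the passages of each occurrence in a *chain* that begins and ends with the private ones. A *link* is an edge from the end of a passage to the start of the next passage in its chain. There are also links from the end of each chain of clause $i$ to the start of each chain of clause $i+1$, where clause $q+1$ means clause $1$. Every link joins a supplier to a consumer in another gadget. Denote by $e_0$ the link inside the chain of the first clause.

The transportation problem has the nodes of all gadgets. The supply or demand of a node is its degree in its gadget, that is, $1$ or $2$. The solution $x^*$ is $1$ on the gadget edges and $0$ elsewhere. Gadget edges cost $0$, and a link $(u,v)$ costs $\pi(u)+\pi(v)$. The other costs will be positive, so $x^*$ is optimal and we may take $\bar c=c$.

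The gadget edges are the two-way edges, and they form a forest. Hence a cycle alternates between one-way edges and *visits*, which are paths in a gadget from a consumer to a supplier. If all one-way edges of a cycle $C$ join ports, then

$$c(C)-|C|=\sum_{\substack{\text{visits }P\\ \text{from }u\text{ to }v}}\big(\pi(u)+\pi(v)-|P|-1\big)+\sum_{\substack{\text{one-way}\\ (u,v)\in C}}\big(c_{uv}-\pi(u)-\pi(v)\big). \tag{9}$$

A visit that is a passage contributes $0$ to the first sum. The only other visits between ports are the single edges from $v_0$ to $v_1$ and from $v_{2\ell}$ to $v_{2\ell+1}$. Each of them contributes $2\ell-1$.

Call a cycle *regular* if all its one-way edges are links and all its visits are passages.

**Lemma 6.** *A regular cycle exists if and only if $F$ is satisfiable. Every regular cycle contains $e_0$.*

*Proof.* A passage is determined by its start. So a regular cycle follows the chains, and it contains a whole chain of every clause. In particular, it contains $e_0$. The two passages of a gadget share a node, so the cycle cannot contain the chains of two complementary occurrences. Making its literals true therefore satisfies $F$.

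Conversely, choose a true occurrence in each clause under a satisfying assignment. Their chains use distinct gadgets, and the links join them into a regular cycle. $\square$

**Theorem 4.** *Deciding whether $\delta^*\le1$ is NP-complete for transportation problems with supplies and demands in $\{1,2\}$, costs in $\{0,\dots,5\}$, unit rates and a unique optimal solution. Unless P = NP, the maximal tolerance of these problems has no fully polynomial approximation scheme.*

*Proof.* By (8), a cycle with $\bar c(C)\le|C|$ certifies $\delta^*\le1$. So the problem is in NP.

Use the construction with $\ell=1$, and give all remaining edges the cost $5$. Every node is now a port, and $\pi(u)+\pi(v)\le4$. By (9), every cycle satisfies $c(C)\ge|C|$, with equality exactly for the regular ones. In particular, all cycles have positive cost, so $x^*$ is the unique optimal solution.

By Lemma 6 and (8), $\delta^*=1$ if $F$ is satisfiable. Otherwise $c(C)\ge|C|+1$ for all cycles, and $\delta^*\ge1+1/m$. An approximation within $1+1/(2m)$ distinguishes the two cases. $\square$

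The set $\{1,2\}$ cannot be reduced to $\{1\}$ unless P = NP. That case is the assignment problem, which is covered by [5].

### 3.3 Optimal individual tolerances

Individual tolerances allow $\gamma_e$ to range over $[c_e-\delta_e^-,\,c_e+\delta_e^+]$, with separate bounds for each coefficient. In this section we consider network problems with unit rates and a unique optimal solution. Then $\mathcal C$ is pointed, and by (1) its extremal directions can be taken as flows of cycles.

For a traversal $a$ of an edge $e$, write $\tau_a:=\delta_e^-$ if $a$ is forward and $\tau_a:=\delta_e^+$ if $a$ is backward. The tolerances preserve the optimality of $x^*$ if and only if

$$\sum_{a\in C}\tau_a\le\bar c(C)\quad\text{for every cycle } C. \tag{10}$$

The *optimal individual tolerances* are the output of [10, Algorithm 1], applied to the inequalities of the extremal directions. In our setting that procedure works in rounds as follows. Each inequality subtracts its fixed tolerances from its right-hand side and divides the rest equally among its unfixed ones. We call the quotient its *share*. Every unfixed tolerance is set to the least share offered to it. Then the tolerances in the inequalities that have become tight are fixed. A traversal lying on no cycle has infinite tolerance.

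Besides (10), we need only the following property.

**(B)** *Every traversal $a$ that lies on a cycle also lies on a cycle $C$ for which (10) is tight and on which $\tau_a$ is largest. In particular, $\tau_a\ge\bar c(C)/|C|$.*

To verify it, note that such an $a$ occurs in some extremal direction. In every round an inequality with the least share becomes tight, so $\tau_a$ is eventually fixed. No tolerance is fixed above the share of an inequality containing it, so shares never decrease. When an inequality becomes tight, its newly fixed tolerances equal its share. They are therefore the largest in it.

**Theorem 5.** *Consider network problems with $m$ nodes, unit rates and a unique optimal solution.*

1. *All optimal individual tolerances can be approximated within the factor $m$ in polynomial time.*
2. *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish whether a prescribed optimal individual tolerance equals $1$ or exceeds $m^{1-\varepsilon}$. This holds even for transportation problems with supplies and demands in $\{1,2\}$ and costs in $\{0,\dots,m^2\}$.*

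*Proof.* 1. Let $\lambda_a$ be the least value of $\bar c(C)$ over the cycles through $a$. It is found by deleting the edge of $a$ and computing a shortest path. By (10) and (B), $\lambda_a/m\le\tau_a\le\lambda_a$.

2. Let $k$ be the number of gadgets in the construction of Section 3.2, and take $\ell:=(2k)^{\lceil2/\varepsilon\rceil}\ge2$. Then $m=(2\ell+2)k$ is polynomial in the size of $F$, and $m^\varepsilon\ge4k^2$.

In every gadget, the edges $(v_{2\ell+1},v_0)$ and $(v_1,v_{2\ell})$ lead from the end of a passage to its own start. Call them *return edges*, and give a return edge $(u,v)$ the cost $\pi(u)+\pi(v)$. All edges whose cost is still undefined are *expensive* and cost $m^2$.

A cycle with an expensive edge has $c(C)/|C|\ge m$. Every other cycle has $c(C)\ge|C|$ by (9). So $x^*$ is the unique optimal solution, and all tolerances are at least $1$ by (B). By (10), they equal $1$ along every cycle with $c(C)=|C|$. A passage together with its return edge is such a cycle. Hence every traversal in a passage has tolerance $1$.

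If $F$ is satisfiable, then $e_0$ lies on a regular cycle, and so $\delta^-_{e_0}=1$.

Suppose that $F$ is unsatisfiable, and let $C$ be the cycle given by (B) for $e_0$. If $C$ has an expensive edge, then $\delta^-_{e_0}\ge m$. Otherwise its one-way edges are links and return edges.

We claim that some visit of $C$ is not a passage. Assume the contrary. A return edge followed by a passage closes a cycle that avoids $e_0$, so $C$ has no return edge. Then $C$ is regular, which contradicts Lemma 6.

Now (9) and the tightness of $C$ give

$$\sum_{a\in C}(\tau_a-1)=c(C)-|C|\ge2\ell-1 .$$

Every visit between ports is a passage or a part of a long passage, so only the one-way edges contribute to this sum. They leave distinct supplier ports, so there are at most $2k$ of them. Since the tolerance of $e_0$ is the largest on $C$, and $2\ell+2\le2(2\ell-1)$, we obtain

$$\delta^-_{e_0}>\frac{2\ell-1}{2k}\ge\frac m{4k^2}\ge m^{1-\varepsilon}.\qquad\square$$

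### 3.4 Totally unimodular problems

Finally, we show that total unimodularity alone does not suffice for Theorem 3. In the *sparsest cut problem*, every pair $u<v$ of elements of $\{1,\dots,k\}$ has a capacity $\kappa_{uv}\ge0$ and a demand $w_{uv}\ge0$. The task is to find the least ratio $\Phi$ of the capacity to the demand separated by a cut, over the cuts that separate positive demand. Gupta, Talwar & Witmer [9, Theorem 1.3] proved that approximating it within $17/16-\varepsilon$ is NP-hard for every fixed $\varepsilon>0$, improving on Chuzhoy & Khanna [7].

**Proposition 1.** *For every sparsest cut instance, we can construct in polynomial time a program (6) with a totally unimodular matrix, an optimal solution and non-negative rates such that $\delta^*=\Phi$. Hence the maximal tolerance of such programs has no polynomial-time approximation scheme unless P = NP.*

*Proof.* Minimize $\sum_{u<v}\kappa_{uv}(s_{uv}+t_{uv})$ over $p,q,s,t\ge0$ subject to

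$$p_1=1,\qquad p_u-p_v-s_{uv}+t_{uv}=0,\qquad p_u-p_v+q_{uv}=1\qquad(u<v).$$

The matrix arises from a transposed incidence matrix by appending a unit row and signed unit columns, so it is totally unimodular. Let $x^*$ have all $p_u=q_{uv}=1$ and $s=t=0$. It is optimal. Give $q_{uv}$ the rate $w_{uv}$, and all other variables the rate zero.

The $p$-part $\xi$ of a direction in $\mathcal C$ is arbitrary apart from $\xi_1=0$. Choosing the $s$- and $t$-parts as cheaply as possible, we obtain from (7)

$$\delta^*=\inf_\xi\frac{\sum_{u<v}\kappa_{uv}|\xi_u-\xi_v|}{\sum_{u<v}w_{uv}|\xi_u-\xi_v|}.$$

Indicator vectors of cuts show that $\delta^*\le\Phi$. Conversely, the numerator and the denominator are the integrals over $\theta\in\mathbb R$ of the capacity and the demand of the cut $\{u\mid\xi_u>\theta\}$. So $\delta^*\ge\Phi$. $\square$

**Remark 2.** The reduction preserves the value, so stronger lower bounds for sparsest cut carry over. Under the Unique Games Conjecture, every constant factor is NP-hard [6, 13]. A recent preprint [15] claims this without the conjecture. None of our results depends on that claim.
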